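# The Trajectory of the Optimal Location in a Single-Server Priority Queueing-Location Model

Claude

*Autonomous unpublished manuscript*

Without priorities, the best home location for a single mobile server on a tree leaves a median as the call rate grows and then returns along the same path. This paper asks what the trajectory can be with $K$ nonpreemptive priority classes. We find that: (a) the optimum can shuttle $2K$ times between two points when $K\ge2$, and never more often, (b) any $K+1$ nodes of any network can be made optimal in a prescribed order, while $K+2$ nodes in general cannot, (c) on a tree the out-and-back behavior survives if the classes share a median, (d) with a common travel speed, the worst-case number of locations needed to stay within a factor $C\ge144$ of the optimum up to utilization $1-\delta$ is of order $1+\log(1/\delta)/\log C$. With one class, one location suffices.

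## INTRODUCTION

The Stochastic Queue Median (SQM) of Berman, Larson, and Chiu [4] depends on the call rate in a simple way. On a tree it starts at a Hakimi median, moves toward the point that minimizes the second moment of service time, and then retraces its steps (Chiu, Berman, and Larson [8]). Brandeau and Chiu [7] and Brandeau [5] obtained parallel results in the plane.

Batta, Larson, and Odoni [3] added priorities, obtaining the $K$-Priority Queueing-Location ($K$-PQL) model. They showed that its optimum lies at one kind of median in light traffic and at another kind near saturation. For the rates in between, they reported computational behavior resembling that of the SQM. Batta [2] studied priorities based on expected service times, with results for extreme rates and for a two-node network. We know of no general result on the $K$-PQL trajectory at intermediate rates.

Trajectories have also been studied when a parameter changes the cost function [6] or the demand weights [11]. Here the demand pattern and the objective are fixed, and only the volume of calls changes. We ask where the optimum can then go, how often it can turn around, and how much is lost by not following it. Our results are as follows.

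1. The preference between two locations reverses at most $2K$ times. For every $K\ge2$, the optimum itself attains this bound on a single arc, with a common speed and with the classes served in their best order.
2. Every itinerary of $K+1$ nodes occurs for suitable data, and $K+1$ is best possible. On suitable cyclic networks the optimum follows the lower envelope of any family of polynomials of degree at most $K$.
3. If the classes have a common median on a tree, the trajectory goes out and back along one path, whatever the speeds and importance factors.
4. With a common speed, the better of the two medians of [3] is within a factor $36/(1-\rho)^2$ of optimal at utilization $\rho$. A logarithmic number of locations suffices for a large constant factor, and two classes can already require that many.

## FORMULATION

We use the model of [3]. Let $G$ be a finite connected network with shortest-path distance $d$. Calls of class $k=1,\dots,K$ arise at node $i$ in a Poisson stream of rate $\lambda F_kf_{ik}$, where $F_k>0$ and $\sum_if_{ik}=1$. Class 1 has the highest priority, and service is nonpreemptive.

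The server makes a round trip from its home location $x\in G$ for each call. The service time is
$$S_{ik}(x)=W_{ik}+\beta d(x,i)/v_k .$$
Here $\beta>1$, $v_k$ is the speed for class $k$, and the nontravel time $W_{ik}\ge0$ has a finite second moment. Given importance factors $\pi_k>0$, define
$$\bar t_k(x)=\sum_i f_{ik}\,d(x,i)/v_k,\qquad A(x)=\sum_k\pi_k\bar t_k(x),$$
$$s_k(x)=\sum_{j\le k}\sum_iF_jf_{ij}\,E\,S_{ij}(x),\qquad M(x)=\tfrac12\sum_{j}\sum_iF_jf_{ij}\,E\,S_{ij}(x)^2,$$
with $s_0=0$. We exclude the trivial case in which $s_K$ vanishes somewhere, so $M>0$.

Write $u=1/\lambda$. A point $x$ is *feasible* if $u>s_K(x)$. The weighted average response time of [3] is then
$$\overline{TR}(x,\lambda)=A(x)+M(x)\,g,\qquad g=\sum_{k=1}^K\pi_kg_k,\qquad g_k=\frac{u}{(u-s_{k-1}(x))(u-s_k(x))}. \tag{1}$$
At infeasible points it is $+\infty$. We call $\overline{TR}$ the *cost*. It is jointly continuous in $(x,\lambda)$ as a map into $(0,\infty]$, nondecreasing in $\lambda$, and increasing in $A$, $M$ and each $s_k$.

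Put $\lambda_{\max}=1/\min_xs_K(x)$. We consider rates $0<\lambda<\lambda_{\max}$ and call $\rho=\lambda/\lambda_{\max}$ the *utilization*. As in [3], a type I median minimizes $A$ and a type II median minimizes $s_K$.

An *instance* consists of all the data except $\lambda$. We call $F_kf_{ik}$ the *mass* of class $k$ at node $i$. Multiplying all masses by a constant only rescales $\lambda$. We therefore take $\sum_kF_k=1$ in general arguments but not always in examples. In *unit scaling*, $\beta=2$ and every $v_k=2$, so a service time is a nontravel time plus a distance.

## ANALYSIS

We first bound the number of reversals.

**Theorem 1.** Let $x,y$ be points of any network, and let $\lambda_0<\dots<\lambda_r$. If $x$ and $y$ are alternately the strictly cheaper of the two at these rates, then $r\le2K$.

*Proof.* Assume $s_K(x)\le s_K(y)$. If $y$ is infeasible at some $\lambda_j$, then $s_K(x)<s_K(y)$, and $j=r$ because $y$ cannot be cheaper later. As $\lambda\uparrow1/s_K(y)$, the cost of $y$ tends to infinity while that of $x$ stays bounded. We may therefore lower $\lambda_r$ so that both points are feasible at all the rates.

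By (1), $\overline{TR}(x,\lambda)\prod_{k=1}^K(u-s_k(x))$ is a polynomial in $u$ of degree at most $K$, and likewise for $y$. The difference of the two costs is thus a polynomial of degree at most $2K$ divided by a positive denominator. It changes sign at least $r$ times. ∎

For $K=1$ this allows one trip out and one trip back. The next theorem shows that each further class can add a full round trip.

**Theorem 2.** There is an absolute constant $\gamma>1$ with the following property. For every $K\ge2$ there are a $K$-class instance with a common speed on the single arc $[0,1]$ and rates $\lambda_0<\dots<\lambda_{2K}$ such that:

(a) the unique optimal location at $\lambda_j$ is node 0 for even $j$ and node 1 for odd $j$,

(b) at each $\lambda_j$ the other node costs at least $\gamma$ times as much, and

(c) at every $x$, the ratios $\pi_k/(s_k(x)-s_{k-1}(x))$ decrease with $k$.

*Proof.* See Appendix. ∎

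By the $c\mu$ rule [9], part (c) says that the given priority order is the best one at every location. The oscillation is therefore not caused by a poor ranking of the calls.

We next consider trajectories through many points.

**Theorem 3.** Let $w_0,\dots,w_K$ be any nodes of any network, repetitions allowed. There are a $K$-class instance on this network, with a common speed, and rates $\lambda_0<\dots<\lambda_K$ such that $w_j$ is the unique optimal location at $\lambda_j$.

*Proof.* We use *sources* $a=0,\dots,K$. Source $a$ lies at $w_a$ and has mass $m_a$ and constant nontravel time $W_a$. Sources 0 and 1 form class 1, and source $a\ge2$ forms class $a$.

Regard the cost as a function of the travel times $\tau_a=d(x,w_a)/v$. If source $a$ belongs to class $k$, the partial derivative in $\tau_a$ at $\tau=0$ is
$$\omega_a=m_a\Big[\frac{\pi_k}{F_k}+\beta W_a\,g+\beta M\sum_{l\ge k}\frac{\partial g}{\partial s_l}\Big]>0. \tag{2}$$
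Say that $a$ *dominates* at $\lambda$ if $\tau=0$ is feasible and $\omega_a>\sum_{b\ne a}\omega_b$.

If $a$ dominates and $v$ is large, the same inequality between the partial derivatives holds throughout the box $0\le\tau_b\le\operatorname{diam}(G)/v$. Moving from $w_a$ to $x$ raises $\tau_a$ by $d(x,w_a)/v$ and lowers no other $\tau_b$ by more than that. By the mean value theorem, $w_a$ is then the unique optimum. (This is the majority argument of Witzgall [15].) It remains to make source $j$ dominate at $\lambda_j$ for each $j$, which we do by induction on $K$.

For $K=1$, take $m_0=\frac12+\theta$, $m_1=\frac12-\theta$, $W_0=0$, $W_1=1$ and $\pi_1=1$. Then $\omega_a=m_a(1+\beta W_ag+\beta Mg^2)$. At $u=2$, source 1 dominates when $\theta=0$, and hence for some small $\theta>0$. For that $\theta$, source 0 dominates when $u$ is large.

Given the construction for $K$ classes, add class $K+1$ with a mass exceeding the total of all earlier masses. Let $W_{K+1}$ and $\pi_{K+1}$ tend to zero. At each of $\lambda_0,\dots,\lambda_K$, the old $\omega_a$ tend to their former values and $\omega_{K+1}\to0$. Fix positive $W_{K+1}$ and $\pi_{K+1}$ small enough to preserve the old dominations.

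Now let $u\downarrow s_{K+1}$, noting that $s_{K+1}>s_K$. The term $\partial g/\partial s_{K+1}$ occurs in (2) for every source and has a double pole at $s_{K+1}$. All other terms have at most a simple pole there. The $\omega_a$ thus become proportional to the masses, and the new source dominates at some $\lambda_{K+1}>\lambda_K$. ∎

On cyclic networks much longer itineraries occur, and they need not involve heavy traffic.

**Theorem 4.** Let $P_1,\dots,P_n$ be real polynomials of degree at most $K$. Let $\xi_1<\dots<\xi_r$, and suppose that $P_{a_j}$ is strictly the smallest of them at $\xi_j$. Let $I\subset(0,1)$ be a nonempty open interval. There are a $K$-class instance with a common speed, on a network with $n+3K$ nodes, and rates $\lambda_1<\dots<\lambda_r$ with utilizations in $I$, such that node $a_j$ is the unique optimal location at $\lambda_j$.

*Proof.* See Appendix. ∎

For example, $K$ reversals can occur in any range of utilizations.

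By Theorem 1, a list of successive unique optima, with adjacent repetitions removed, is a Davenport–Schinzel sequence of order $2K$ (see [1]). With one class, such a list drawn from $n$ nodes has at most $2n-1$ entries. Shor has constructed $n$ quartics whose lower envelope has $\Omega(n\alpha(n))$ pieces, where $\alpha$ is the inverse Ackermann function (reported in [1]). Applying Theorem 4 to them shows that with four classes the length of the list can be superlinear in the number of nodes.

## SIMPLIFICATION FOR TREES

Along any path of a tree, each $d(x,i)$ is convex [10] and each $d(x,i)^2$ is strictly convex. Hence $\bar t_k$ and $s_k$ are convex, and $M$ is strictly convex. Let $\nu$ be the minimizer of $M$. The following variant of Theorem 3 of [3] gives a search region that depends on neither $\lambda$ nor the $\pi_k$.

**Theorem 5.** On a tree, let $\mu_k$ be any minimizer of $\bar t_k$. At every rate, every optimal location lies in the subtree spanned by $\mu_1,\dots,\mu_K,\nu$. In particular, no $K$-class instance on a star with $K+2$ leaves makes every leaf optimal at some rate.

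*Proof.* Move from a feasible point outside the subtree to the nearest point inside it. This is a move toward every $\mu_k$ and toward $\nu$. No $\bar t_k$ or $s_k$ increases, and $M$ strictly decreases, so the cost strictly decreases. Finally, a subtree spanned by $K+1$ points contains at most $K+1$ leaves of the star. ∎

Thus the number $K+1$ in Theorem 3 is best possible. We next give a condition under which the SQM picture remains correct.

**Theorem 6.** Suppose that $G$ is a tree and that $\bar t_1,\dots,\bar t_K$ have a common minimizer. Let $\mu$ be the common minimizer nearest to $\nu$. Then, for arbitrary speeds and importance factors:

(a) the optimal location $x(\lambda)$ is unique, is continuous in $\lambda$, and lies on the path from $\mu$ to $\nu$,

(b) $d(\mu,x(\lambda))$ is first nondecreasing and then nonincreasing, and

(c) $x(\lambda)\to\mu$ both as $\lambda\to0$ and as $\lambda\to\lambda_{\max}$.

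*Proof.* See Appendix. ∎

The hypothesis holds, for instance, when the priority of a call is independent of its origin. It fails narrowly in the instances of Theorem 2, where all classes but the first share a median.

## SENSITIVITY OF THE COST TO THE ARRIVAL RATE

The cost differences in Theorems 3 and 4 may be very small. We now ask how often the server must be moved when only large differences matter.

A location is *$C$-optimal* at a rate if its cost is at most $C$ times the minimum. For a given instance, let $n(C,\delta)$ be the least size of a set that contains a $C$-optimal location for every utilization $\rho\le1-\delta$. Short lists of solutions covering a family of objectives are studied in another location setting by Gupta, Moondra, and Singh [13].

**Theorem 7.** Consider any network, with a common speed $v$. Let $p$ be a type I median and $q$ a type II median.

(a) If $K=1$, then $q$ is 9-optimal at every rate.

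(b) For any $K$, one of $p$ and $q$ is $36(1-\rho)^{-2}$-optimal at utilization $\rho$.

(c) For any $K$, any $C\ge144$ and any $0<\delta\le\frac12$,
$$n(C,\delta)\le4+\frac{2\log(1/\delta)}{\log C}.$$

*Proof.* Put $z=\beta/v$, $s=s_K$ and $\Pi=\sum_k\pi_k$. We have $s^2\le2M$. By the triangle and Minkowski inequalities, both $s$ and $\sqrt{2M}$ are $z$-Lipschitz, and $A$ is $(\Pi/v)$-Lipschitz. Averaging the triangle inequality over the calls gives, for every $x$,
$$z\,d(x,q)\le s(x)+s(q)\le2s(x),\qquad \Pi\,d(x,p)/v\le A(x)+A(p)\le2A(x). \tag{3}$$
Hence $M(q)\le9M(x)$. When $K=1$, the point $q$ also minimizes $A$, and (a) follows. (Compare [12] for medians and squared distances on trees.)

For (b), let $L(x,\lambda)=A(x)+\Pi\lambda M(x)$. At feasible points, (1) gives
$$L(x,\lambda)\le\overline{TR}(x,\lambda)\le A(x)+\frac{\Pi\lambda M(x)}{(1-\lambda s(x))^2}.$$
We show that, for every $x$,
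$$\min\{\overline{TR}(p,\lambda),\overline{TR}(q,\lambda)\}\le36(1-\rho)^{-2}L(x,\lambda). \tag{4}$$
The queueing term at $q$ is at most $9\Pi\lambda M(x)(1-\rho)^{-2}$. There are three cases.

*Case I: $\lambda s(x)\ge\frac16$.* By (3), $A(q)\le A(x)+2\Pi s(x)\le A(x)+24\Pi\lambda M(x)$. So $q$ satisfies (4).

*Case II: $z\,d(x,p)\ge2s(x)$.* By (3), $d(x,q)\le d(x,p)$, and hence $A(q)\le3A(x)$. Again $q$ satisfies (4).

*Case III: neither holds.* Then $\lambda s(p)\le3\lambda s(x)<\frac12$ and $M(p)\le9M(x)$. So the cost of $p$ is at most $36L(x,\lambda)$.

This proves (4), and hence (b).

For (c), the points $p$ and $q$ cover all $\rho\le\frac12$. The optimal cost $V(\lambda)$ is continuous and nondecreasing. Since $L(x,\lambda)\le2L(x,\lambda_{\max}/2)$, inequality (4) gives
$$V((1-\delta)\lambda_{\max})\le72\,\delta^{-2}\,V(\lambda_{\max}/2).$$
Cut the range $\frac12\le\rho\le1-\delta$ into at most $\lceil\log(72\delta^{-2})/\log C\rceil$ intervals, on each of which $V$ grows by a factor of at most $C$. A location optimal at the right end of such an interval is $C$-optimal throughout it. ∎

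The order of the bound in (c) cannot be improved. Moreover, even a planner who accepts a large loss may have to move the server back and forth.

**Theorem 8.** The following hold with a common speed, zero nontravel times, and $\pi_k=F_k$, so that the cost is the ordinary mean response time.

(a) There is an absolute constant $b\ge2$ such that, for every $C\ge1$, some two-class instance on a single arc satisfies
$$n(C,\delta)\ge\Big\lfloor\frac{\log(1/\delta)}{\log(bC)}\Big\rfloor\qquad\text{for all }\delta\in(0,1).$$

(b) For every $K\ge3$ and $C\ge1$, there are a $K$-class instance on the path $[-1,1]$ and rates $\lambda_2<\dots<\lambda_K$ with the following properties. The point 0 is a median of both types, and every $C$-optimal location at $\lambda_k$ has sign $(-1)^{k-1}$.

*Proof.* See Appendix. ∎

## NUMERICAL EXAMPLE

Take the arc $[0,1]$ in unit scaling. Class 1 has masses 1.5005 at node 0 and 0.5 at node 1, and no nontravel time. Class 2 has mass 1 at node 1, and its nontravel time has mean 4 and second moment 22.5. Let $\pi_1=1$ and $\pi_2=0.002$.

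The values of $(A,M,s_1,s_2)$ are $(0.12597,\,16,\,0.5,\,5.5)$ at node 0 and $(0.37503,\,12.00025,\,1.5005,\,5.5005)$ at node 1. Table I compares the two nodes using (1). The preference reverses four times, which is the most that Theorem 1 permits.

TABLE I. Cost of the two end nodes, with the smaller in bold.

| $1/\lambda$ | $\rho$ | Node 0 | Node 1 |
|---|---|---|---|
| 20 | 0.2750 | **0.9487** | 1.0255 |
| 7.5 | 0.7333 | 2.4288 | **2.3902** |
| 5.7 | 0.9649 | **3.3783** | 3.3959 |
| 5.52 | 0.9964 | 5.0726 | **5.0508** |
| 5.502 | 0.9996 | **20.924** | 25.374 |

## CONCLUDING REMARK

The constructions for Theorems 2 and 8 use utilizations very close to one. For Theorem 8 this is unavoidable when $C$ is large, by Theorem 7(b). We have not optimized the constants in Theorem 7, and we have proved it only for a common speed. We also leave open whether two or three classes suffice for a superlinear number of changes of the optimal node.

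## APPENDIX

**Proof of Theorem 2.** Use unit scaling. The parameter $W$ will be a large absolute constant, and $\varepsilon$ will then tend to zero. Put
$$e_k=\varepsilon^{4(k-1)}\quad(1\le k<K),\qquad e_K=0,\qquad \eta=\tfrac12\varepsilon^{4K-3},\qquad h=W+1-x.$$

Class 1 has masses $\frac32+\eta$ at node 0 and $\frac12$ at node 1, zero nontravel time, and $\pi_1=1$. Class $k\ge2$ has mass $e_{k-1}-e_k$ at node 1, a nontravel time of mean $W$ and variance $\frac23W^2$, and $\pi_k=\varepsilon^{2(k-1)}e_{k-1}$. Part (c) holds for small $\varepsilon$, since the $k$th ratio is of order $\varepsilon^{2(k-1)}$.

We have $s_K=W+\frac32+\eta x$. Setting $u=W+\frac32+\Delta$ gives
$$u-s_k=\Delta-\eta x+e_kh\qquad(1\le k\le K). \tag{5}$$
Define $\lambda_j$ by
$$\Delta_0=9W,\qquad \Delta_1=\tfrac23W,\qquad \Delta_j=\varepsilon^{2j-3}\quad(2\le j\le2K).$$
For small $\varepsilon$ these rates increase with $j$. Also $\Delta_j-\eta x\ge\Delta_j/2$, so the whole arc is feasible.

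As $\varepsilon\to0$, the slope of $\bar t_1$ tends to $\frac14$, and $M$ tends to
$$M_0=\tfrac12\left[\tfrac32x^2+\tfrac12(1-x)^2+h^2+\tfrac23W^2\right].$$
Let $T_l=\pi_lMg_l$. By (5), uniformly on the arc,
$$T_l=O\!\left(\frac{\varepsilon^{2(l-1)}}{\max(\Delta_j,e_l)}\right). \tag{6}$$
The logarithmic derivative of $T_l$ in $x$ is bounded uniformly in $\varepsilon$, so (6) also holds for $T_l'$. All limits below are in $C^1[0,1]$.

*Case I: $j\le2$.* By (6), the terms $T_l$ with $l\ge2$ tend to zero, as do the travel terms of these classes. The cost tends to
$$\phi_\Delta=\tfrac18+\tfrac14x+\frac{M_0}{\Delta+h},$$
with $\Delta=9W,\ \frac23W,\ 0$ for $j=0,1,2$ respectively.

*Case II: $j\ge3$.* Let $k=\lceil j/2\rceil$. For $l<k$, (6) gives $T_l=O(\varepsilon^{4-2k})$. For $l>k$, it gives $T_l=O(\varepsilon^{2k-2j+3})$. These terms and $A$ are therefore all $O(\varepsilon^{3-j})$. The term $T_k$ is of larger order. Writing $u_0=W+\frac32$, we read off from (5):

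- If $j=2k-1$, then $e_{k-1}\gg\Delta_j\gg e_k,\eta$, and $\varepsilon^{j-2}T_k\to u_0M_0/h$.
- If $j=2k<2K$, then $e_k\gg\Delta_j$, and $\varepsilon^{j-2}T_k\to u_0M_0/h^2$.
- If $j=2K$, then $e_{K-1}\gg\Delta_j=2\eta$, and $\varepsilon^{j-1}T_K\to2u_0M_0/(h(2-x))$.

It remains to find the slopes of these six limit functions. As $W\to\infty$, uniformly on the arc,
$$h/W\to1,\qquad M_0/W^2\to\tfrac56,\qquad M_0'/W\to-1.$$
Hence $\phi_\Delta'\to\frac14-y+\frac56y^2$, where $y=W/(W+\Delta)$. For $y=\frac1{10},\frac35,1$, this limit is $\frac{19}{120},-\frac1{20},\frac1{12}$ respectively. Also,
$$W\Big(\log\frac{M_0}{h}\Big)'\to-\frac15,\qquad W\Big(\log\frac{M_0}{h^2}\Big)'\to\frac45,\qquad\Big(\log\frac{M_0}{h(2-x)}\Big)'\to\frac1{2-x}.$$

Fix $W$ so large that all six derivatives have these signs throughout $[0,1]$. For small $\varepsilon$, the cost at $\lambda_j$ is then strictly increasing for even $j$ and strictly decreasing for odd $j$. This is (a).

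The six limit functions are positive and do not depend on $K$. Any $\gamma>1$ smaller than all six ratios of the larger to the smaller endpoint value gives (b). ∎

**Proof of Theorem 4.** Use unit scaling. Join each of the *sites* $1,\dots,n$ to each of $3K$ demand nodes by an arc with length in $[0.95,1.05]$. Each class has three demand nodes of its own, each of mass 1, with constant nontravel times $0,0,\frac15$. Let $\pi_k=K+1-k$. Write $\ell_a\in\mathbb R^{3K}$ for the vector of arc lengths at site $a$. These lengths are also the distances from $a$ to the demand nodes.

We first show that only sites can be optimal. Move a distance $y>0$ from site $a$ along the arc to demand node $i$. The distance to $i$ falls by $y$. The distance to any other demand node $i'$ becomes at least
$$\min(\ell_{ai'}+y,\ 1.9)\ge\ell_{ai'}+\tfrac34y.$$
In the class of $i$, the sum of the distances rises by at least $y/2$. The sum of the squared service times in that class rises by at least $2.85y-2.5y>0$. In every other class both sums rise as well. Thus $A$, $M$ and all $s_k$ increase, so only sites can be optimal or can minimize $s_K$.

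The cost of site $a$ is $\Psi(\ell_a,\lambda)$, with the same function $\Psi$ for all sites. It depends on $\ell_a$ only through $(s_1,\dots,s_K,M)$, because $A$ is an affine function of the $s_k$. At $\ell=\mathbf 1$, the map $\ell\mapsto(s_1,\dots,s_K,M)$ has rank $K+1$. Indeed, the $s_k$ can be varied independently, and shifting length between two nodes of one class with different nontravel times changes only $M$.

The directional derivatives of $\Psi$ at $\mathbf 1$, viewed as functions of $\lambda$, therefore form the space $U$ spanned by
$$g\qquad\text{and}\qquad\frac{\partial A}{\partial s_k}+M\frac{\partial g}{\partial s_k}\quad(1\le k\le K).$$
At $\mathbf 1$ we have $s_k=3.2k$. As a function of $u$, $\partial g/\partial s_k$ has a double pole at $s_k$ with coefficient $k(\pi_k-\pi_{k+1})\ne0$, where $\pi_{K+1}=0$. Its other poles are simple, and the nonzero function $g$ has only simple poles. Hence $\dim U=K+1$.

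The Wronskian of a basis of $U$ is consequently a nonzero rational function of $\lambda$. Choose $\lambda^*$ at which it does not vanish, with $3.2K\lambda^*\in I$. Then $U$ contains functions $\psi_0,\dots,\psi_K$ with
$$\psi_m(\lambda^*+y)=y^m+O(y^{K+1}).$$
If $P_a(\xi)=\sum_mc_{am}\xi^m$, choose a direction $\zeta_a$ whose directional derivative is $\sum_mc_{am}\theta^{-m}\psi_m$. Put $\lambda_j=\lambda^*+\theta\xi_j$. The value of this derivative at $\lambda_j$ is $P_a(\xi_j)+O(\theta)$.

Fix $\theta>0$ so small that $a_j$ gives strictly the smallest value for each $j$, and every $3.2K\lambda_j$ lies in $I$. Finally, take $\ell_a=\mathbf 1+\varepsilon\zeta_a$. For small $\varepsilon>0$, the first-order terms decide the comparison between sites, and the utilizations remain in $I$. ∎

**Proof of Theorem 6.** By Theorem 5 we may restrict attention to the path from $\mu$ to $\nu$. Identify it with an interval $[0,x_1]$, with $\mu=0$, and assume $x_1>0$. Primes denote right derivatives in $x$. On this path every $\bar t_k'\ge0$.

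For $t\in[0,K]$, let $\sigma_t(x)$ interpolate linearly between $s_0(x),\dots,s_K(x)$, and put $\pi(t)=\pi_{\lceil t\rceil}$. Both $\sigma_t$ and $\sigma_t'$ are nonnegative and nondecreasing in $t$. Direct integration puts $g$ in the form familiar from continuous priorities [14]:
$$g=\int_0^K\frac{\lambda\,\pi(t)\,dt}{(1-\lambda\sigma_t)^2}. \tag{7}$$

*Part (a).* Between consecutive nodes, let $S$ be the service time of a random call and let $Z=\pm\beta/v_k$ be its slope in $x$. With $D=1-\lambda\sigma_t$ and $a=\lambda\sigma_t'/D\ge0$, differentiation gives
$$D^2\,(M/D^2)''=M''+4aM'+6a^2M=E\,[Z^2+4aSZ+3a^2S^2].$$
The expression in brackets is at least $Z^2$ when $Z>0$. It also equals $3(aS+\frac23Z)^2-\frac13Z^2$, so it is always at least $-\frac13Z^2$. Within each class $Z^2$ is constant, and $\bar t_k'\ge0$ means that $Z>0$ with probability at least $\frac12$. The expectation is therefore positive.

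At a node, the slopes of $A$, $M$ and $\sigma_t$ can only jump upward, so the same is true of the slope of the cost. The cost is thus strictly convex on the feasible part of the path, which is an interval containing 0. The minimizer is unique. Its continuity follows from compactness and the joint continuity of the cost.

*Part (b).* Fix $x\in[0,x_1)$ and let $R(\lambda)=A'+M'g+Mg'$ be the slope of the cost at $x$. By convexity, $x(\lambda)>x$ exactly when $\lambda<1/s_K(x)$ and $R(\lambda)<0$. We show that this set of rates is an interval. Put
$$\kappa(y)=\frac{1+y}{(1-y)^3},\qquad\chi(y)=\frac{d}{dy}\log\kappa(y)=\frac{4+2y}{1-y^2}.$$
The function $\chi$ is positive and increasing on $[0,1)$. Let $E_\lambda$ denote expectation over $t$ with density proportional to $\pi(t)\kappa(\lambda\sigma_t)$. From (7),
$$\frac{dR}{d\lambda}=\Big(\int_0^K\pi(t)\kappa(\lambda\sigma_t)\,dt\Big)\big(M'+M\,E_\lambda B\big),\qquad B=\lambda\,\sigma_t'\,\chi(\lambda\sigma_t).$$
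Moreover,
$$\frac{d}{d\lambda}E_\lambda B=E_\lambda\frac{\partial B}{\partial\lambda}+\operatorname{Cov}_\lambda\big(B,\ \sigma_t\chi(\lambda\sigma_t)\big)\ge0.$$
The first term is nonnegative because $B$ is nondecreasing in $\lambda$. The covariance is nonnegative because both of its arguments are nondecreasing in $t$.

Hence $dR/d\lambda$ changes sign at most once, from negative to positive, and $\{R<0\}$ is an interval. Every set $\{\lambda:x(\lambda)>x\}$ is thus an interval, which proves (b).

*Part (c).* By the choice of $\mu$, no $x>0$ minimizes every $\bar t_k$. So 0 is the unique minimizer of both $A$ and $s_K$ on the path. As $\lambda\to0$, the cost tends uniformly to $A$. As $\lambda\to\lambda_{\max}$, the feasible part of the path shrinks to $\{0\}$. ∎

**Proof of Theorem 8.** Use unit scaling in both parts.

*Part (a).* Let $0<\eta\le\frac12$. Place class 1 at node 1 with mass $F_1=(1-\eta)/2$, and class 2 at node 0 with mass $F_2=(1+\eta)/2$. For $j\ge1$, take $u=F_1+\eta^j$. Then
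$$u-s_1=\eta^j+F_1x,\qquad u-s_2=\eta^j-\eta x,\qquad 1-\rho=\eta^j/u\ge\eta^j.$$
The quantities $M$, $u$, $F_1$ and $F_2$ lie between positive absolute constants. So there are absolute constants $c,c'>0$ such that:

- every $x\ge\eta^{j-1}$ is infeasible,
- every $x\le\eta^j$ costs at least $c\,\eta^{-2j}$, and
- the point $x=\eta^{j-1}/2$ costs at most $c'\eta^{1-2j}$.

Take $b>\max(2,c'/c)$ and $\eta=1/(bC)$. Every $C$-optimal location at the $j$th rate then lies in $(\eta^j,\eta^{j-1})$. These intervals are disjoint, and one point is needed for each $j$ with $\eta^j\ge\delta$.

*Part (b).* For $2\le l\le K$, place class $l$ at $y_l=(-\varepsilon)^l$ with mass $\varepsilon^l$, where $\varepsilon\le\frac13$. Place class 1 at $-1$ and $1$, with masses that make the total mass on each side of 0 equal to $\frac12$. Then
$$s_K(x)=s_K(0)+2\sum_{l=2}^K\varepsilon^l\big((-1)^lx-\varepsilon^l\big)^+ . \tag{8}$$
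Since $A=s_K/2$, the point 0 is a median of both types. Define $\lambda_k$ by $u=s_K(0)+2\varepsilon^{2k}$. Both $M$ and $u$ are of order 1 as $\varepsilon\to0$.

Consider $x^*=(-\varepsilon)^{k-1}/2$ at rate $\lambda_k$. Only terms with $l\ge k+1$ contribute to (8), and they total at most $\frac32\varepsilon^{2k}$. Hence $u-s_l(x^*)\ge\frac12\varepsilon^{2k}$ for all $l$. For $2\le l\le k$ we also have
$$u-s_{l-1}(x^*)\ge\varepsilon^l|x^*-y_l|\ge\tfrac12\varepsilon^{l+k-1}.$$
So $\pi_lg_l$ is $O(\varepsilon^{-2k})$ for $l=1$, is $O(\varepsilon^{1-3k})$ for $2\le l\le k$, and is $O(\varepsilon^{l-4k})$ for $l>k$. The cost of $x^*$ is therefore $O(\varepsilon^{1-3k})$.

Now let $x$ be feasible at $\lambda_k$, with $(-1)^kx\ge0$. The term $l=k$ of (8) forces $|x|<2\varepsilon^k$. Therefore
$$u-s_k(x)\le u-s_{k-1}(x)\le2\varepsilon^{2k}+\sum_{l\ge k}\varepsilon^l|x-y_l|=O(\varepsilon^{2k}).$$
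The class $k$ term alone makes the cost of $x$ at least a constant times $\varepsilon^{-3k}$. For small $\varepsilon$, no such $x$ is $C$-optimal. ∎

## References

[1] P. K. Agarwal and M. Sharir, Davenport–Schinzel sequences and their geometric applications. In *Handbook of Computational Geometry*. North-Holland, Amsterdam (2000) 1–47.

[2] R. Batta, A queueing-location model with expected service time dependent queueing disciplines. *European J. Operational Res.* **39** (1989) 192–205.

[3] R. Batta, R. C. Larson, and A. R. Odoni, A single-server priority queueing-location model. *Networks* **18** (1988) 87–103.

[4] O. Berman, R. C. Larson, and S. S. Chiu, Optimal server location on a network operating as an M/G/1 queue. *Operations Res.* **33** (1985) 746–771.

[5] M. L. Brandeau, Characterization of the stochastic median queue trajectory in a plane with generalized distances. *Operations Res.* **40** (1992) 331–341.

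[6] M. L. Brandeau and S. S. Chiu, Parametric facility location on a tree network with an $L_p$-norm cost function. *Transportation Sci.* **22** (1988) 59–69.

[7] M. L. Brandeau and S. S. Chiu, Trajectory analysis of the stochastic queue median in a plane with rectilinear distances. *Transportation Sci.* **24** (1990) 230–243.

[8] S. S. Chiu, O. Berman, and R. C. Larson, Locating a mobile server queueing facility on a tree network. *Management Sci.* **31** (1985) 764–772.

[9] D. R. Cox and W. L. Smith, *Queues*. Methuen, London (1961).

[10] P. M. Dearing, R. L. Francis, and T. J. Lowe, Convex location problems on tree networks. *Operations Res.* **24** (1976) 628–642.

[11] E. Erkut and B. C. Tansel, On parametric medians of trees. *Transportation Sci.* **26** (1992) 149–156.

[12] M. Feldman and Y. Wilf, Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762 (2011).

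[13] S. Gupta, J. Moondra, and M. Singh, Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". *Proc. 24th ACM Conference on Economics and Computation* (2023).

[14] T. E. Phipps, Machine repair as a priority waiting-line problem. *Operations Res.* **4** (1956) 76–85.

[15] C. Witzgall, Optimal location of a central facility: Mathematical models and concepts. National Bureau of Standards Report 8388 (1964).
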